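# What Does One More Explanation Cost? The Sample Complexity of Efficient Theory Specialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abductive explanation-based learning (A-EBL) specializes a domain theory by choosing among the competing explanations of each training example. We ask how many examples this choice costs when the unknown concept has $k$ rules and each positive example has at most $b$ explanations. With unlimited computation, $\Theta(\frac{k}{\epsilon}\ln(1+b))$ examples are necessary and sufficient for error $\epsilon$. For polynomial-time learners that output a set of rules, we show that the answer is

$$\Theta\!\left(\frac{k}{\epsilon}\,\ln\frac1\epsilon\;\ln\Big(1+\frac{b}{\ln(1/\epsilon)}\Big)\right)$$

unless NP = RP. Thus the cost grows linearly in $b$, rather than logarithmically, until $b$ reaches $\ln(1/\epsilon)$. The lower bound holds for one fixed theory of four clauses, even if the learner may output arbitrarily many rules and attach exceptions to them. The upper bound is attained by an incremental algorithm. For explanations of equal size, A-EBL itself meets the bound over a wide range of large $b$, but misses it for every fixed $b\ge3$.

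**Keywords.** Explanation-based learning, theory specialization, sample complexity, computational-statistical gaps, hypergraph vertex cover

## 1. Introduction

### 1.1. Motivation

An over-general domain theory may explain a training example in several ways, of which only one generalizes correctly. Cohen (1992) proposed A-EBL for this situation. It enumerates the explanations, discards those that also explain a negative example, and covers the positive examples greedily with the rest. For a concept of size $n$ and a theory of $r$ clauses, he proved a sample bound of order $\frac{n\log r}{\epsilon}\log^2\frac{n\log r}{\epsilon}$. This exceeds his bound for unambiguous theories by logarithmic factors.

The number of explanations per example does not appear in this bound, although it is what separates the two cases. In Cohen's experiments on bridge bidding, one theory gave at most 3 proofs of an example and another gave up to 289. A designer can trade effort against this number, for instance by leaving a threshold unspecified. It is therefore natural to ask what each additional explanation costs in examples.

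We show that there are two answers, depending on whether the learner must be efficient. Throughout, let

$$\ell=\ln(1/\epsilon),\qquad \Phi=\ell\,\ln(1+b/\ell).$$

The quantity $\Phi$ is of order $b$ when $b\le\ell$, and of order $\ell\ln b$ when $b\ge\ell^2$. Table 1 gives the results for fixed confidence.

*Table 1.* Examples needed to learn $k$ rules, in units of $k/\epsilon$.

| Learner | Examples | Source |
|---|---|---|
| Unlimited time, outputs rules | $\Theta(\ln(1+b))$ | Theorem 1 |
| Polynomial time, outputs rules | $O(\Phi)$ | Theorem 2 |
| A-EBL, equal sizes, $\ell^2\le b\le e^{1/\epsilon}$ | $O(\Phi)$ | Theorem 3(a) |
| A-EBL, fixed $b\ge3$ | $\Omega_b(\ell^{(b-2)/(b-1)})$ | Theorem 3(b) |
| Polynomial time, outputs rules, NP ≠ RP | $\Omega(\Phi)$ | Theorem 4 |

The main result is Theorem 4. It does not follow directly from the hardness of set cover, because a learner is judged by its error and may output a large cover. We must show that it cannot find a large cover that is also accurate.

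### 1.2. Overview

Section 2 defines the problem and the algorithms. Section 3 analyzes their convergence and then proves the computational lower bound. That proof uses a quantitative hardness result for hypergraph vertex cover, which is proved in Appendix A. We close with related work and open problems. The analysis is entirely formal; no experiments are reported.

## 2. Theory specialization with few explanations

### 2.1. The problem

Fix a domain theory and an operationality criterion. By an *explanation* we mean an abstract explanation structure, and we identify it with the rule obtained by generalizing it. Its *size* is its number of nodes. Let $E(x)$ be the finite set of explanations of an instance $x$. As Cohen (1992, Section 2.6) observes, a rule $a$ covers $x$ exactly when $a\in E(x)$. A set of rules $H$ therefore *accepts* $x$ when $H\cap E(x)\neq\emptyset$.

**Definition 1** *A $(k,b)$-problem consists of a distribution on instances and a set $C$ of at most $k$ rules. An instance is positive if $C$ accepts it. Every positive instance in the support must have at most $b$ explanations.*

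The learner is given $k$, $b$, an error bound $0<\epsilon\le1/8$, a failure probability $0<\delta\le1/2$, and $m$ independent labeled examples. Each example $x$ comes with the list $E(x)$, so theorem proving is not charged to the learner. Running time is measured against $k$ and the length of this input. Repeated examples count with multiplicity.

The error of $H$ is $\mathrm{fn}(H)+\mathrm{fp}(H)$. Here $\mathrm{fn}(H)$ is the probability that an instance is positive and rejected, and $\mathrm{fp}(H)$ is the probability that it is negative and accepted.

Our lower bound also applies to a richer kind of output, along lines suggested by Cohen (1992, Section 6).

**Definition 2** *A rule with exceptions is a pair $(a,F)$, where $F$ is a set of explanations. It accepts $x$ if $a\in E(x)$ and $F\cap E(x)=\emptyset$. A set of such rules accepts $x$ if one of its members does.*

### 2.2. A domain theory for the lower bounds

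Let $T_0$ be the following theory, in which list membership is operational.

> member(A,X) ∧ name(A) ⇒ goal(X)
> true ⇒ name([ ])
> name(A) ⇒ name([0|A])
> name(A) ⇒ name([1|A])

An instance is a list of bit strings. Each string $a$ in the list gives one explanation, which generalizes to the rule member($a$,X) ⇒ goal(X). The theory is tractable. Every finite system of sets $E(x)$ occurs in it, and using strings of one length makes all explanations the same size. We will therefore describe hard problems simply by giving the sets $E(x)$.

### 2.3. The algorithms

A rule is *consistent* if it covers no negative example. A *cover* is a set of rules that accepts all positive examples.

A-EBL repeatedly adds a consistent rule that maximizes the number of newly covered positive examples divided by the size of the rule. It stops when it has a cover.

*MinCover* returns a cover by consistent rules that has minimum cardinality.

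*Doubling EBL*, or D-EBL, keeps a weight $w(a)\in[0,1]$ for each explanation. Weights start at zero, and only explanations that have been seen need to be stored. To *round* the weights is to include each rule $a$ independently with probability $w(a)$. The algorithm has an integer parameter $\lambda\ge1$.

```
Algorithm D-EBL(b, λ):
  for each example x do
    if x is negative then
      mark every a in E(x) as refuted, and set w(a) ← 0
    else if the weights in E(x) sum to less than λ and none equals 1 then
      (promotion)
      for each unrefuted a in E(x) do w(a) ← min(1, max(2w(a), λ/b))
  endfor
```

Its current hypothesis is a rounding of its current weights. The update is that of Winnow (Littlestone, 1988), and rounding such weights is standard in online set cover (Alon et al., 2009; Berman & DasGupta, 2008). What matters here is that weights enter at $\lambda/b$ and stop at 1, so only about $\log(b/\lambda)$ doublings are possible.

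### 2.4. An example

Let $b=8$ and $\lambda=2$. A first positive example with eight explanations gives each of them weight $1/4$. Seeing it again changes nothing, since these weights sum to 2. Now suppose negative examples refute five of the eight. The next two occurrences of the positive example raise the three survivors to $1/2$ and then to 1. From then on it is always accepted.

## 3. Formal analysis

All constants hidden by asymptotic notation are absolute unless marked with a subscript. We write $[j]=\{1,\dots,j\}$.

### 3.1. Convergence results

#### 3.1.1. Preliminary lemmas

We bound the two kinds of error separately. A cover is *irredundant* if no proper subset of it is a cover.

**Lemma 1** *Consider $m$ examples from a $(k,b)$-problem. Let $s\ge1$ be an integer and let $0<\alpha<1$.*

1. *There are at most $(2b)^s$ irredundant covers with at most $s$ rules.*
2. *With probability at least $1-(3b)^se^{-\alpha m/2}$, every cover $H$ with at most $s$ rules has $\mathrm{fn}(H)\le\alpha$.*

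**Proof:** Fix an ordering of all explanations. For each sequence $\sigma\in[b]^j$ with $0\le j\le s$, define a *run* that starts with no rules and scans the sample. The $i$th time it meets a positive example that it rejects, it adds the $\sigma_i$th explanation of that example. It aborts if $i>j$ or if that explanation does not exist.

Let $H$ be a cover with at most $s$ rules. By always selecting a member of $H$, we obtain a run that does not abort and ends with a cover contained in $H$. If $H$ is irredundant, the run ends with $H$. There are $\sum_{j\le s}b^j\le(2b)^s$ runs, which proves the first claim.

For the second claim, it suffices to bound the probability that some run finishes with $\mathrm{fn}>\alpha$. Fix $\sigma$ of length $j$. Let $M_t$ be the number of additions in the first $t$ steps. Let $I_t$ indicate that after $t$ steps the run has not aborted and has $\mathrm{fn}>\alpha$.

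Rules are never removed, so $I_{t+1}\le I_t$. If $I_t=1$, the next example causes an addition or an abort with probability greater than $\alpha$. Hence

$$\mathbb E\big[2^{-M_{t+1}}I_{t+1}\mid\text{first $t$ examples}\big]\le(1-\alpha/2)\,2^{-M_t}I_t .$$

Since $M_m\le j$, we get $\Pr(I_m=1)\le2^je^{-\alpha m/2}$. Now sum over $\sigma$, using $\sum_{j\le s}(2b)^j\le(3b)^s$. ■

**Lemma 2** *Let $\mathcal H$ be a family of at most $K$ rule sets, determined by the positive examples. With probability at least $1-Ke^{-\alpha m}$, every $H\in\mathcal H$ that rejects all negative examples has $\mathrm{fp}(H)\le\alpha$.*

**Proof:** Let $\nu$ be the probability of a negative label. We may assume $\nu>\alpha$. Condition on the labels and on the positive examples, and let $m^-$ be the number of negative examples. The conditional failure probability is at most $K(1-\alpha/\nu)^{m^-}$. Since $m^-$ is binomial with parameters $m$ and $\nu$, this has expectation $K(1-\alpha)^m$. ■

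#### 3.1.2. Analysis of MinCover and D-EBL

**Theorem 1** *MinCover solves every $(k,b)$-problem from*

$$O\!\left(\frac{k\ln(1+b)+\ln(1/\delta)}{\epsilon}\right)$$

*examples. Conversely, if $k\ge2$ and $\delta\le1/100$, every learner needs at least $k\ln(1+b)/(64\epsilon)$ examples, whatever its hypotheses and running time. This holds over $T_0$, with at most $b$ explanations for every example.*

**Proof:** The output of MinCover is an irredundant cover with at most $k$ rules. Apply Lemmas 1 and 2 with $s=k$ and $\alpha=\epsilon/2$. The error exceeds $\epsilon$ with probability at most $2(3b)^ke^{-\epsilon m/4}$.

For the converse, take $k$ disjoint groups of $1+\lfloor\log_2b\rfloor$ instances. Give each nonempty subset of each group a rule covering exactly that subset. Each instance then has $2^{\lfloor\log_2b\rfloor}\le b$ explanations, and sets of at most $k$ rules shatter all the instances. The VC dimension $d$ is therefore at least $k\log_2(1+b)$.

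Ehrenfeucht et al. (1989) show that $(d-1)/(32\epsilon)$ examples are necessary when $d\ge2$, $\epsilon\le1/8$ and $\delta\le1/100$. ■

The runs of Lemma 1 implement MinCover in time $(2b)^k$ times a polynomial. The next theorem removes the exponential factor.

**Theorem 2** *A randomized polynomial-time learner based on D-EBL outputs a set of rules and solves every $(k,b)$-problem from*

$$O\!\left(\frac{k\Phi+\ln(1/\delta)}{\epsilon}\right)$$

*examples.*

**Proof:** Let $\xi_t$ be the probability that a rounding of the weights held just before example $t$ misclassifies that example. We first bound $\sum_t\xi_t$ on an arbitrary sequence of examples from the problem.

Rules of $C$ are never refuted, and every promotion raises the weight of one of them. After taking part in $j\ge1$ promotions, such a rule has weight $\min(1,2^{j-1}\lambda/b)$. The number of promotions is therefore at most

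$$Q=k\big(1+\max(0,\lceil\log_2(b/\lambda)\rceil)\big).$$

A promotion raises each $w(a)$ by at most $w(a)+\lambda/b$, and also by at most 1. So it adds at most $\min(b,2\lambda)$ to the total weight.

There are three kinds of examples.

- At a promotion, $\xi_t\le1$.
- At any other positive example $x$, $\xi_t=\prod_{a\in E(x)}(1-w(a))\le e^{-\lambda}$.
- At a negative example $x$, $\xi_t\le\sum_{a\in E(x)}w(a)$, which is exactly the weight then removed.

The weight removed never exceeds the weight added. Hence

$$\sum_{t\le m}\xi_t\le me^{-\lambda}+B,\qquad B=Q\big(1+\min(b,2\lambda)\big).\tag{1}$$

Set $\lambda=\lceil\ln(64/\epsilon)\rceil$, so that $\ell\le\lambda\le4\ell$. If $b\le\lambda$, then $B\le2kb$. Otherwise $B\le3k\lambda(2+\log_2(b/\lambda))$. In both cases $B=O(k\Phi)$.

We convert (1) to a sample bound in the manner of Littlestone (1989). Let $e_t$ be the expected error of a rounding of the weights held before example $t$. This is the conditional expectation of $\xi_t$ given the past. Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\mathbb E[\exp(e_t/2-\xi_t)\mid\text{past}]\le1$. By Markov's inequality, with probability at least $1-\delta/3$,

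$$\sum_te_t\le2\sum_t\xi_t+2\ln(3/\delta).$$

Take $m=\lceil64(B+\ln(3/\delta))/\epsilon\rceil$. On this event the average of the $e_t$ is at most $\epsilon/16$. A rounding of the weights at a uniformly random time then has error at most $\epsilon/4$ with probability at least $3/4$. Draw $J=\lceil\ln(3/\delta)\rceil$ such candidates independently. Except with probability $\delta/3$, one of them has error at most $\epsilon/4$.

Finally, return the candidate that does best on $\lceil12\ln(3J/\delta)/\epsilon\rceil$ fresh examples. By Chernoff bounds, except with probability $\delta/3$, every candidate with error at most $\epsilon/4$ has empirical error below $\epsilon/2$, and every candidate with error above $\epsilon$ has empirical error above $\epsilon/2$. ■

#### 3.1.3. Analysis of A-EBL

Let $n$ be the total size of the rules in $C$, and suppose every explanation has size at least $s_0\ge1$. Let $\kappa\ge n/s_0$ be a positive integer. When all explanations have the same size, we may take $\kappa=k$.

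**Theorem 3**

*(a) Given $m\ge2\kappa$ examples, with probability at least $1-\delta$ the error of A-EBL is*

$$O\!\left(\frac{\kappa\ln(1+b)\ln(m/\kappa)+\ln(1/\delta)}{m}\right).$$

*(b) For each $b\ge3$ there is $c_b>0$ such that the following holds whenever $k\ge5$ and $m\ge k/c_b$. On some $(k,b)$-problem over $T_0$ with explanations of equal size, A-EBL has error at least*

$$c_b\,\frac km\Big(\ln\frac mk\Big)^{(b-2)/(b-1)}$$

*with probability at least $4/5$, however it breaks ties.*

**Proof of (a):** When $u$ positive examples are uncovered, some rule of $C$ has ratio at least $u/n$. The rule that A-EBL chooses therefore covers at least $u/\kappa$ new examples.

Divide the execution into phases. A phase that begins with $u>\kappa$ uncovered examples ends as soon as at most $u/2$ remain. Each rule chosen in it newly covers more than $u/(2\kappa)$ examples, so at most $\kappa$ rules are chosen. Moreover, the $u$ examples have at most $ub$ explanations in total, so at most $2\kappa b$ rules cover that many of them. A final phase begins once $u\le\kappa$. It chooses at most $\kappa$ rules from at most $\kappa b$ candidates.

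Each phase thus has at most $\sum_{i\le\kappa}\binom{2\kappa b}{i}\le(2eb)^\kappa$ outcomes. Its candidates are determined by the positive examples and the earlier outcomes. There are at most $p=1+\lceil\log_2(m/\kappa)\rceil$ phases. The output therefore has at most $\kappa p$ rules, and lies in a family of at most $(2eb)^{\kappa p}$ sets determined by the positive examples. Apply Lemmas 1 and 2. ■

**Proof of (b):** Set

$$d=b-1,\quad A=1000d,\quad g=\lfloor k/5\rfloor,\quad h=\Big\lfloor\log_2\frac{m}{9Ag}\Big\rfloor,\quad p=(20h)^{-1/d},\quad \mu_j=A2^j .$$

For small enough $c_b$, we have $h\ge\frac12\log_2(m/k)\ge1$.

The problem has $g$ components, which share no rules. Each has five correct rules $r_0,\dots,r_4$. At each level $j\in[h]$ it has $d$ further rules $a_{j,1},\dots,a_{j,d}$ and the following positive instances.

- There are four *heavy* instances, each of probability $\mu_j/m$. The $i$th is explained by $r_i$ and by all $d$ rules of level $j$.
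- There are $d$ *light* instances, each of probability $p/m$. The $i$th is explained by $r_0$ and by all rules of level $j$ except $a_{j,i}$.

The total probability used is at most $9Ag2^h/m\le1$. The rest goes to a negative instance with no explanations, so all rules are consistent.

Call a component *typical* if the following hold at every level $j$.

1. Each heavy instance occurs between $\frac34\mu_j$ and $\frac54\mu_j$ times.
2. The light instances together occur at most $\mu_j/4$ times.
3. Some light instance does not occur.

Summed over the levels, the first condition fails with probability at most $64/A$ by Chebyshev's inequality. The second fails with probability at most $4d/A$ by Markov's inequality. The third fails with probability at most $h\,m^d(p/m)^d=1/20$. The sum is below $1/10$. So with probability at least $4/5$, at least half of the components are typical.

In a typical component, suppose the examples above level $j$ are covered and the others are not. The numbers of uncovered examples that the rules cover are then as follows.

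- A rule of level $j$ covers at least $3\mu_j$.
- A rule of a lower level covers at most $\frac{21}8\mu_j$.
- A correct rule covers at most $\frac52\mu_j$.
- A rule of a higher level covers none.

So the next rule that A-EBL takes from this component is of level $j$. By the third condition, some such rule covers all examples of that level, and hence the chosen one does too.

By downward induction, A-EBL takes exactly one rule per level from this component and nothing else. It therefore rejects one light instance per level. Its total error is at least $\frac g2\cdot\frac{hp}m$, which gives the claim. ■

### 3.2. Complexity results

**Theorem 4** *There is an absolute constant $c>0$ with the following property. Fix any $b\ge1$ and $0<\epsilon\le1/8$. Suppose a randomized polynomial-time learner outputs a set of rules, possibly with exceptions. Suppose that for all sufficiently large $k$, and every $(k,b)$-problem over $T_0$, it attains error at most $\epsilon$ with probability at least $0.99$ from $\lfloor ck\Phi/\epsilon\rfloor$ examples. Then NP = RP.*

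*This remains true if negative examples also have at most $b$ explanations and all explanations have the same size.*

The idea is to make the learner pay for each rule it uses. We take a hard covering problem and replace each vertex by $L$ explanations that no positive example can tell apart. Only one of the $L$ is safe, and finding it takes about $\log L$ negative examples. A learner with few examples must therefore use few vertices, and so must find a small approximate cover.

We need a covering problem that stays hard when a fraction $2\epsilon$ of the edges may be left uncovered. A *weighted hypergraph* is a vertex set $V$ with an explicitly listed rational probability distribution on nonempty subsets, called edges. For $P\subseteq V$, let $\mathrm{miss}(P)$ be the probability that a random edge is disjoint from $P$.

**Lemma 3** *For every integer $q\ge2$, it is NP-hard to distinguish the following two cases for a weighted hypergraph with $N$ vertices, where $q$ divides $N$ and every edge has at most $6q$ vertices.*

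- *Yes: some set of at most $2N/q$ vertices meets every edge.*
- *No: every set $P$ of at most $N/8$ vertices has $\mathrm{miss}(P)\ge2^{-9q-3}$.*

The proof is in Appendix A. The important feature is that the edge size, the approximation gap and the exponent are all linear in $q$.

**Proof of Theorem 4:** Take $c=10^{-7}$. We always have $\Phi\le\min(b,\ \ell\ln(1+b))$. If $\min(b,\ell)<24$, this gives $\Phi\le24\ln(1+b)$, and Theorem 1 shows that no such learner exists. So assume $\min(b,\ell)\ge24$.

*Parameters.* Set

$$q=\lfloor\min(b,\ell)/12\rfloor\ge2,\qquad L=\lfloor b/(6q)\rfloor\ge2 .$$

We claim that

$$2\epsilon<2^{-9q-3}\qquad\text{and}\qquad\Phi\le48\,q\log_2L.\tag{2}$$

The first inequality follows from $\epsilon\le e^{-12q}$. For the second, note that $q\ge\min(b,\ell)/24$. If $b\le\ell$, use $\Phi\le b$. If $b>\ell$, then $L\ge\lfloor2b/\ell\rfloor\ge\max(2,b/\ell)$, so $L^2\ge1+b/\ell$, and the inequality again follows.

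Fix a rational $\gamma$ with $128\epsilon<\gamma\le200\epsilon$. Since $\ell\ge24$, we have $\gamma<1/2$.

Take a hypergraph from Lemma 3. We may assume $N$ is large, since instances with bounded $N$ can be decided by exhaustive search. Let $k=2N/q$ and $m=\lfloor ck\Phi/\epsilon\rfloor$. By (2),

$$\frac{\gamma m}{N\log_2L}\le19200\,c\le\frac1{160}.\tag{3}$$

*The reduction.* The explanations are the pairs in $V\times[L]$. Choose a *safe* index $s(v)\in[L]$ uniformly and independently for every vertex $v$. Generate each example as follows.

- With probability $1/2$, draw an edge $e$. Output a positive example with $E(x)=e\times[L]$.
- With probability $\gamma$, draw a uniform vertex $v$ and a uniformly random subset $Z$ of $[L]\setminus\{s(v)\}$. Output a negative example with $E(x)=\{v\}\times Z$. Call this a *probe* of $v$.
- Otherwise, output a negative example with no explanations.

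Every example has at most $6qL\le b$ explanations. Generating examples does not require knowing a vertex cover.

Run the learner on $m$ examples, within its polynomial time bound, to obtain $H$. Call a rule $((v,i),F)$ of $H$ *active at $v$* if $F$ is disjoint from $\{v\}\times[L]$. An ordinary rule is the case $F=\emptyset$. Let $P$ be the set of vertices with an active rule. For each $v\in P$, let $i_v$ be the least index of such a rule.

Answer Yes if $|P|\le N/8$ and $\mathrm{miss}(P)\le2\epsilon$. By (2), this never happens on a No instance.

*The error of $H$.* Now consider a Yes instance, with vertex cover $S$ of size at most $k$. The examples are labeled by $C=\{(v,s(v)):v\in S\}$. For every choice of safe indices this is a $(k,b)$-problem. So $H$ has error at most $\epsilon$ with probability at least $0.99$.

A rule that accepts the positive example $e\times[L]$ must be active at a vertex of $e$. Also, if $v\in P$ and $i_v\ne s(v)$, then $H$ accepts every probe of $v$ with $i_v\in Z$. Such probes have total probability $\gamma/(2N)$. Hence

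$$\mathrm{error}(H)\ \ge\ \tfrac12\,\mathrm{miss}(P)+\frac{\gamma}{2N}\,\big|\{v\in P:i_v\ne s(v)\}\big|.\tag{4}$$

In particular, error at most $\epsilon$ implies $\mathrm{miss}(P)\le2\epsilon$. It remains to bound $|P|$.

*Few safe indices are revealed.* Let $A_v$ be the set of indices that appear in no probe of $v$ in the sample. Call $v$ *revealed* if $|A_v|=1$. Given that $v$ is probed $j$ times, it is revealed with probability

$$(1-2^{-j})^{L-1}\le\frac{j}{\log_2L}.$$

This inequality is immediate for $j=0$ and for $j\ge\log_2L$. In between, Bernoulli's inequality bounds the left side by $(2^j-1)/(L-1)$, and convexity of $2^j$ bounds that by $j/\log_2L$.

The expected number of probes of $v$ is $\gamma m/N$. By (3), the expected number of revealed vertices is at most $N/160$. So with probability at least $0.9$, at most $N/16$ vertices are revealed.

*A large $P$ is inaccurate.* The likelihood of the sample is the same for all $s\in\prod_vA_v$, and is zero for all other $s$. Condition on the sample and on the learner's random bits. This fixes $P$ and the indices $i_v$, while the $s(v)$ are independent and uniform on the sets $A_v$.

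Suppose that $|P|>N/8$ and at most $N/16$ vertices are revealed. Then $P$ contains at least $N/16$ unrevealed vertices. Each of them has $i_v\ne s(v)$ with probability at least $1/2$, independently of the others. By Hoeffding's inequality, this happens for at least $N/64$ of them, except with probability $e^{-N/128}$. In that case (4) gives error at least $\gamma/128>\epsilon$.

The reduction therefore answers Yes with probability at least $0.99-0.1-e^{-N/128}>2/3$. It runs in polynomial time and never accepts a No instance, so NP = RP. ■

### 3.3. Discussion

Theorems 2 and 4 match up to an absolute constant for every $b$ and $\epsilon$. The lower bound is asymptotic in $k$: each polynomial-time learner needs more than $ck\Phi/\epsilon$ examples for infinitely many $k$. The complexity assumption cannot be weakened. If NP = RP, then MinCover can be run in randomized polynomial time, and the gap disappears.

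The results also locate A-EBL. For explanations of equal size and $\ell^2\le b\le e^{1/\epsilon}$, Theorem 3(a) gives sample complexity $O(k\ell\ln b/\epsilon)=O(k\Phi/\epsilon)$ at fixed confidence. In this range no efficient rule learner improves on it by more than a constant factor, unless NP = RP. For fixed $b\ge3$, however, D-EBL needs $O(kb/\epsilon)$ examples, while A-EBL needs an additional positive power of $\ln(1/\epsilon)$.

The requirement that the output be a set of rules is essential. Run D-EBL with $\lambda=1$ and accept $x$ when the weights in $E(x)$ sum to at least 1. The argument for (1) gives $O(k\ln(1+b))$ mistakes, which is the known behavior of Winnow on sparse examples. Efficient prediction is therefore possible at the rate of Theorem 1. The factor $\Phi/\ln(1+b)$ is the price of efficiently producing a specialization of the theory, that is, of saying which explanations to keep.

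## 4. Related work

### 4.1. Research in EBL and abduction

The setting and A-EBL are due to Cohen (1992). His upper bounds count descriptions of rules and so depend on $n\log r$. They can be better than ours when $b$ is very large. Theorems 1 and 2 instead depend on neither the size of the theory nor the size of an explanation. His lower bound, $\Omega(n/\epsilon)$, uses an unambiguous theory and does not involve computation. Juba (2016) studies a different problem, that of learning from random examples a condition that explains a given event.

### 4.2. Research in learning disjunctions

If explanations are regarded as attributes, our concepts are monotone disjunctions in the infinite attribute model (Blum, 1992; Blum et al., 1995). That work obtains mistake bounds logarithmic in the number of attributes present, using threshold hypotheses.

Haussler (1988) analyzed greedy covering as a learner that outputs disjunctions. His bound carries an extra logarithm from the approximation ratio. Theorem 4 shows that when $b\ge\ell^2$, every efficient learner that outputs disjunctions must pay a factor of $\ln(1/\epsilon)$, unless NP = RP.

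The count in Lemma 1 is the familiar bounded search tree for hitting set. The use of monotonicity to remove logarithmic factors from error bounds is developed by Hanneke (2016).

### 4.3. Research in computational lower bounds

Hardness results that depend on the form of the hypothesis go back to Pitt and Valiant (1988). Gaps between efficient and unrestricted sample complexity were obtained from cryptographic assumptions by Decatur et al. (2000) and Servedio (2000). Blanc et al. (2025) obtain such gaps from NP-hardness. Their gaps are larger than ours and hold for arbitrary hypotheses, but concern classes built from encodings of NP witnesses. Theorem 4 restricts the hypotheses, concerns ordinary disjunctions, and is tight in $k$, $b$ and $\epsilon$.

The closest precedent for our reduction is the lower bound of Feige and Korman for polynomial-time online set cover (Korman, 2004). It also multiplies an information-theoretic logarithm by an inapproximability factor. There the requests are adversarial and the cost is the number of sets bought. Here the examples are independent, rules are free, and the cost must be enforced through prediction error.

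Feige (1998) proved logarithmic hardness of set cover, but without a bound on element frequency that is linear in the gap. Hardness linear in the edge size is known for hypergraph vertex cover (Dinur et al., 2005), and Karthik and Minzer (2026) obtain the optimal factor for edge size at least four. Those statements concern covers that miss no edge. Guruswami and Lee (2018) obtain a positive density of missed edges. Our argument needs this density to be $2^{-O(q)}$, which Lemma 3 supplies at the cost of a constant factor in the gap. Its proof follows the method of Dinur, Mossel and Regev (2009). Dividing an edge evenly between two long codes is also a feature of the construction of Karthik and Minzer.

## 5. Further work

Theorem 3 leaves open the exact rate of A-EBL for fixed $b$. In particular, we do not know whether it is optimal for $b=2$. It would also be useful to know what happens between rule sets and weighted votes, for example when the hypothesis is a majority of a few rule sets. Finally, all our algorithms discard a rule after one negative example, so noisy labels require a different analysis.

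## 6. Conclusion

Choosing among $b$ explanations has a statistical cost of order $\ln(1+b)$ per rule. For a learner that must produce its rules in polynomial time, the cost is of order $\ell\ln(1+b/\ell)$, unless NP = RP. When high accuracy is required and explanations are few, doubling their number therefore roughly doubles the number of examples that an efficient learner needs in the worst case.

## Appendix A. Proof of Lemma 3

### A.1. Results used

A *2-to-1 game* consists of a bipartite graph with sides $U$ and $Y$, alphabets $\Sigma$ and $\Gamma$, and an exactly two-to-one map $\pi_e:\Sigma\to\Gamma$ for each edge $e=(u,y)$. A labeling satisfies $e$ if $\pi_e$ maps the label of $u$ to the label of $y$.

The following is the 2-to-1 Games Theorem, whose proof was completed by Khot, Minzer and Safra (2023), building on Dinur et al. (2018). We use the form stated by Karthik and Minzer (2026, Theorem 2.1).

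**Fact 1** *For every $\eta>0$, it is NP-hard to distinguish the following cases for biregular 2-to-1 games with alphabets of size bounded in terms of $\eta$.*

- *Yes: there are a set $U'\subseteq U$ with $|U'|\ge(1-\eta)|U|$ and a labeling that satisfies every edge incident to $U'$.*
- *No: no labeling satisfies more than an $\eta$ fraction of the edges.*

For a function $f$ on a finite product space with the uniform measure, let $f=\sum_Sf_S$ be its orthogonal (Efron–Stein) decomposition. Define

$$\mathrm{Inf}_j^{\le d}(f)=\sum_{S\ni j,\ |S|\le d}\|f_S\|_2^2 .$$

If $f$ takes values in $[0,1]$, these influences sum to at most $d$.

**Fact 2** *Let $K$ be a symmetric Markov operator on a finite set $\Omega$ whose nontrivial eigenvalues have maximum absolute value $\rho<1$. For every $\zeta>0$ there are $d$ and $\tau>0$ such that the following holds for all $n$. If $f,g:\Omega^n\to[0,1]$ satisfy $\min(\mathrm{Inf}_j^{\le d}f,\mathrm{Inf}_j^{\le d}g)<\tau$ for every $j$, then*

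$$\langle f,K^{\otimes n}g\rangle\ge(\mathbb Ef\cdot\mathbb Eg)^{1/(1-\rho)}-\zeta .$$

Theorem 3.1 of Dinur, Mossel and Regev (2009) gives this with a different main term: the probability that two $\rho$-correlated standard Gaussians fall in opposite half-lines of measures $\mathbb Ef$ and $\mathbb Eg$. Reverse hypercontractivity (Borell, 1982) bounds that probability below by $(\mathbb Ef\cdot\mathbb Eg)^{1/(1-\rho)}$.

### A.2. The construction

Let $t=3q$. A *column* is an element of $[q]^t$, and a *block* is an ordered pair of columns. Let $\Omega$ be the set of blocks. A block is *bad* if at least one of its columns does not contain the symbol 1. The fraction $\beta$ of bad blocks satisfies

$$0<\beta\le2(1-1/q)^{3q}\le2e^{-3}<1/10 .$$

Let $\rho=\beta/(1-\beta)<1/9$. Define $\varphi$ to be 1 on bad blocks and $-\rho$ on the others. Then $\mathbb E\varphi=0$ and $\mathbb E\varphi^2=\rho$. Consider the distribution on pairs of blocks given by

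$$\Pr(\omega,\omega')=\frac{1-\varphi(\omega)\varphi(\omega')}{|\Omega|^2}.\tag{5}$$

It is symmetric, has uniform marginals, and never produces two bad blocks. Its Markov operator is $Kf=\mathbb Ef-\varphi\,\mathbb E[\varphi f]$, whose nontrivial eigenvalues are $-\rho$ and 0.

Let $\alpha=2^{-t}$. Obtain $d$ and $\tau$ from Fact 2 with $\zeta=\alpha^3/2$. Take a game from Fact 1 with

$$\eta<\min\Big(\frac1q,\ \frac14\Big(\frac{\tau}{4d}\Big)^2\Big).$$

All these constants depend only on $q$.

The vertex set is $V=U\times[q]^\Sigma$, so $q$ divides $N=|V|$. A random hyperedge is generated as follows.

1. Choose $y\in Y$ uniformly. Independently choose two uniform game edges $e=(u,y)$ and $e'=(u',y)$ at $y$.
2. For each $j\in\Gamma$, independently draw $(\omega_j,\omega'_j)$ from (5).
3. Form a matrix $X$ with $t$ rows and columns indexed by $\Sigma$, by placing the two columns of $\omega_j$ at the two positions in $\pi_e^{-1}(j)$, in a fixed order. Form $X'$ in the same way from the $\omega'_j$ and $\pi_{e'}$.
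4. The hyperedge consists of $(u,x)$ for each row $x$ of $X$, and $(u',x')$ for each row $x'$ of $X'$.

Each hyperedge has at most $2t=6q$ vertices. For fixed $q$, the distribution can be listed in polynomial time.

### A.3. Yes instances

Let $\sigma$ be the labeling given by Fact 1. Take every vertex $(u,x)$ with $u\notin U'$, and every vertex $(u,x)$ with $u\in U'$ and $x_{\sigma(u)}=1$. This set has at most $(\eta+1/q)N\le2N/q$ members.

It meets every hyperedge for which $u$ or $u'$ lies outside $U'$. For any other hyperedge, $\pi_e(\sigma(u))=\pi_{e'}(\sigma(u'))=j$, where $j=\sigma(y)$. At least one of $\omega_j$ and $\omega'_j$ is not bad, say $\omega_j$. Then column $\sigma(u)$ of $X$ contains a 1, so some row of $X$ gives a vertex in the set.

### A.4. No instances

Let $|P|\le N/8$. Let $g_u(x)$ indicate that $(u,x)\notin P$, and define

$$G_u(X)=\prod_{\text{rows }x\text{ of }X}g_u(x).$$

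We regard $G_u$ as a function of $|\Sigma|$ independent uniform columns. Its rows are then independent too, so $\mathbb EG_u=(\mathbb Eg_u)^t$.

For a game edge $e$ at $u$, let $G_e:\Omega^\Gamma\to\{0,1\}$ be the same function with its columns grouped into blocks by $\pi_e$. Then

$$\mathrm{miss}(P)=\mathbb E_{e,e'}\langle G_e,K^{\otimes|\Gamma|}G_{e'}\rangle .$$

Call $u$ *large* if $\mathbb Eg_u\ge1/2$. In that case $\mathbb EG_e\ge\alpha$. At most a quarter of $U$ is not large. By biregularity, $u$ and $u'$ are each uniform, so both are large with probability at least $1/2$.

Call $(e,e')$ *linked* if some $j$ has both $\mathrm{Inf}_j^{\le d}(G_e)\ge\tau$ and $\mathrm{Inf}_j^{\le d}(G_{e'})\ge\tau$. We show that this has probability at most $1/4$. Let

$$\Lambda_u=\{i\in\Sigma:\mathrm{Inf}_i^{\le2d}(G_u)\ge\tau/2\},$$

so that $|\Lambda_u|\le4d/\tau$. A set of columns that meets at most $d$ blocks has at most $2d$ members. Therefore

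$$\mathrm{Inf}_j^{\le d}(G_e)\le\sum_{i\in\pi_e^{-1}(j)}\mathrm{Inf}_i^{\le2d}(G_u).$$

It follows that for a linked pair, $\pi_e(\Lambda_u)$ and $\pi_{e'}(\Lambda_{u'})$ intersect.

Now label the game at random. Give each $u$ a uniform member of $\Lambda_u$. For each $y$, independently choose a uniform edge $e'=(u',y)$ and a uniform member of $\Lambda_{u'}$, and give $y$ its image under $\pi_{e'}$. Use an arbitrary label whenever a list is empty. The expected fraction of satisfied edges is at least $\Pr(\text{linked})\cdot(\tau/(4d))^2$. This is at most $\eta$, so $\Pr(\text{linked})\le1/4$.

With probability at least $1/4$, then, $u$ and $u'$ are both large and $(e,e')$ is not linked. For such a pair, Fact 2 gives

$$\langle G_e,K^{\otimes|\Gamma|}G_{e'}\rangle\ge\alpha^{2/(1-\rho)}-\alpha^3/2\ge\alpha^3/2 .$$

All other pairs contribute nonnegative terms. Hence $\mathrm{miss}(P)\ge\alpha^3/8=2^{-9q-3}$. ■
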